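\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assum}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A square Dini threshold for root-$n$ estimation in censored single-index models without a covariate density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-index mean regression with a right-censored response and bounded covariates that need not have a joint density. Suppose that the linear combinations $\theta'X$, for all $\theta$ with first coordinate one, have densities with a common modulus of continuity $\omega$, where $\omega(r)/\sqrt r$ is nonincreasing. Suppose also that the link is $C^1$ and that the covariates are not collinear on some slab where the index density and the slope of the link stay away from zero. Under Stute's conditions on a continuous censoring variable, and for an index in a small ball, we show that the minimax rate lies between constant multiples of $n^{-1/2}e^{c\Omega_n}$ and $n^{-1/2}e^{K\Omega_n}$, where $\Omega_n=\int_{1/n}^1\omega(r)^2r^{-1}dr$. Root-$n$ estimation over this class is therefore possible if and only if $\int_0^1\omega(r)^2r^{-1}dr<\infty$. When the integral diverges, we construct a design under which the index is identified, although one covariate is a function of it. When the integral converges, we give an asymptotically normal estimator.
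\end{abstract}

\section{Introduction}

A regression function $m(x)=E[Y\mid X=x]$ of $d\geq2$ covariates is hard to estimate unless it has some structure. The single-index model postulates that
\[
m(x)=f(\theta_0'x),
\]
for an unknown link $f$ and an unknown vector $\theta_0$ with first coordinate one. Much of its appeal is that $\theta_0$ can usually be estimated at the parametric rate (Ichimura, 1993). For duration data, one often observes only $X$, $T=Y\wedge C$ and $\delta=\one_{Y\leq C}$, where $C$ is a censoring time. Estimators for this situation have been studied by Lu and Burke (2005), Lu and Cheng (2007), Lopez (2008), and Lopez, Patilea and Van Keilegom (2013).

Lopez (2008) stresses an advantage of his $M$-estimators over average derivatives: $X$ may have a singular law, provided that the linear combinations $\theta'X$ are absolutely continuous. His proofs require their densities to have uniformly bounded derivatives. His limit law also involves the inverse of
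\begin{equation}\label{V}
V=E\big[\dot f(\theta_0'X)^2\Var(\tX\mid\theta_0'X)\big],
\end{equation}
where $\dot f$ is the derivative of $f$ and $\tX$ consists of the last $d-1$ covariates. Nondegeneracy of this kind is commonly assumed outright, also in later work on uncensored data such as Kuchibhotla and Patra (2020). For a singular design it is a real issue, since a covariate may be a function of the index.

We ask how far one can go with assumptions on the laws of the $\theta'X$ and an ordinary rank condition. Two elementary designs with $V=0$ at $\theta_0=(1,0)'$ are $X=(U,\one_{U>0})$, with $U$ uniform on $[-1,1]$, and $X=(U,U^2)$. In the first the index densities have jumps, and in the second some of them are unbounded. One might hope that equicontinuity of all index densities excludes such designs.

We show that it does not, and we find what must be added. Consider the designs whose index densities have a given modulus of continuity $\omega$. Under the assumptions of Section \ref{secmodel}, and locally in $\theta_0$, root-$n$ estimation is possible over this class exactly when
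\begin{equation}\label{dini}
\int_0^1\frac{\omega(r)^2}{r}\,dr<\infty .
\end{equation}
When (\ref{dini}) fails, we determine the loss up to constants in an exponent. The lower bound uses a single design, in which every nonzero linear combination is absolutely continuous and the index is identified among all measurable links. It holds even if the design and the error law are known and nothing is censored. When (\ref{dini}) holds, $V$ is automatically invertible, and a one-step estimator has the parametric expansion that serves as the benchmark for the synthetic data estimator of Lopez (2008). Thus his differentiability condition can be weakened to (\ref{dini}), at the price of changing the estimator, and no estimator keeps the root-$n$ rate over a class whose modulus violates (\ref{dini}).

The square Dini condition (\ref{dini}) is classical in analysis, where it decides whether a measure with small second differences can be singular. See Piranian (1966), Carleson (1967), Shapiro (1968), Kahane (1969), and Aleksandrov, Anderson and Nicolau (1999). From these works we take the idea of a stopped martingale with small increments. The additional difficulty here is to control all projections of a planar measure at once. Singular measures with absolutely continuous or H\"older projections were constructed by Peres and Rams (2016) and Shmerkin and Suomala (2018). We are not aware of earlier work giving the modulus at which a measure with equicontinuous projections can be carried by a graph. That an identified parameter may have zero information is known from other semiparametric models (Chamberlain, 1986).

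Section \ref{secmodel} gives the assumptions, the estimator and the minimax theorem. The lower bound is proved in Section \ref{seclower} and the upper bound in Section \ref{secupper}. Section \ref{secas} treats asymptotic normality. Technical results are proved in Section \ref{secappend}.

\section{Model assumptions and methodology}\label{secmodel}

We observe $n$ independent copies of $(X,T,\delta)$, where $E[Y\mid X]=m(X)=f(\theta_0'X)$. Parameters belong to $\mathbb H=\{1\}\times\R^{d-1}$, and we write $\theta=(1,t')'$ and $\theta^\circ=(1,0,\dots,0)'$. The number $A\geq1$ is fixed, while $c$ and $K$ denote positive constants that may change from line to line. For an interval $I$, the Haar function $\phi_I$ equals $-1$ on the left half of $I$, $1$ on its right half and $0$ elsewhere.

\subsection{Assumptions}

\textbf{Assumptions on the censoring.} Let $F$, $G$ and $H$ be the distribution functions of $Y$, $C$ and $T$, and put
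\[
\Gamma(y)=\int_{-\infty}^y\frac{dG(s)}{\{1-H(s)\}\{1-G(s)\}} .
\]
We use the conditions of Stute (1996), with a continuous $G$.

\begin{assum}\label{acens}
$Y$ and $C$ are independent, $\PP(Y\leq C\mid X,Y)=\PP(Y\leq C\mid Y)$, $G$ is continuous, and $G(Y)<1$ almost surely. Moreover
\[
E\big[Y^2/\{1-G(Y)\}\big]\leq A,\qquad E\big[|Y|\Gamma(Y)^{1/2}\big]\leq A .
\]
\end{assum}

Let $\hat G$ be the Kaplan--Meier estimator of $G$. The synthetic responses of Koul, Susarla and Van Ryzin (1981) are
\[
Y_i^*=\frac{\delta_iT_i}{1-G(T_i)},\qquad \hat Y_i^*=\frac{\delta_iT_i}{1-\hat G(T_i-)} .
\]
Under Assumption \ref{acens}, $E[Y^*\mid X]=m(X)$ and $E[Y^{*2}]\leq A$.

\medskip\noindent
\textbf{Assumptions on the regression model.} A \emph{modulus} is a continuous nondecreasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$, $\omega=1$ on $[1,\infty)$, and $\omega(r)/\sqrt r$ is nonincreasing. We put
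\[
\Omega(h)=\int_h^1\frac{\omega(r)^2}{r}\,dr ,
\]
so that (\ref{dini}) reads $\Omega(0)<\infty$. A bounded random variable is \emph{$(A,\omega)$-regular} if it has a density $p$ with $|p(u)-p(w)|\leq A\omega(|u-w|)$ for all real $u,w$. This implies $p\leq A$. The density of $\theta'X$ is denoted by $p_\theta$.

\begin{assum}\label{alink}
$|X|\leq A$, and $f$ is continuously differentiable on $\R$ with $|\dot f|\leq A$.
\end{assum}

\begin{assum}\label{adesign}
$\theta'X$ is $(A,\omega)$-regular for every $\theta\in\mathbb H$.
\end{assum}

\begin{assum}\label{arank}
There is an interval $I_0$ of length at least $1/A$ on which $p_{\theta_0}\geq1/A$ and $|\dot f|\geq1/A$, and the eigenvalues of $\Var(\tX\mid\theta_0'X\in I_0)$ are at least $1/A$.
\end{assum}

Assumption \ref{adesign} holds if the first covariate is $(A,\omega)$-regular conditionally on $\tX$, so discrete covariates are allowed. Assumption \ref{arank} excludes collinearity on a slab of fixed width. It does not refer to the law of $X$ given the exact value of the index.

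\subsection{Estimation of the index}

Let $h_n$ be the power of $2$ in $(n^{-2/3}/2,n^{-2/3}]$, and call the intervals $[jh_n,(j+1)h_n)$, $j\in\mathbb Z$, \emph{bins}. Let $R_i(\theta)$ be $\tX_i$ minus the average of those $\tX_l$ for which $\theta'X_l$ lies in the same bin as $\theta'X_i$. This centering removes the link, as differencing does in the partially linear model (Yatchew, 1997). Define
\[
S_n(\theta)=\max_{j\in\mathbb Z}\Big|\frac1n\sum_{i:\,\theta'X_i<jh_n}\hat Y_i^*R_i(\theta)\Big|,
\qquad \hat\theta\in\arg\min_{\theta\in\Theta_n}S_n(\theta).
\]
Here $\Theta_n$ is a finite, possibly random, subset of the grid $\{1\}\times n^{-1/2}\mathbb Z^{d-1}$. As in the second step of Lopez (2008), the search is local. Fix a grid point $\theta_n^*$ nearest to $\theta_0$. We say that $\Theta_n$ is \emph{localized at radius $\rho$} if, with probability tending to one, it contains $\theta_n^*$ and lies within distance $\rho$ of $\theta_0$. The grid points within $\rho/2$ of any consistent preliminary estimator form such a set.

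\subsection{The minimax rate}

Let $\mathcal P(\omega,A,\rho)$ be the class of models that satisfy Assumptions \ref{acens}--\ref{arank} and $|\theta_0-\theta^\circ|\leq\rho$. Its minimax radius is
\[
r_n=\inf\Big\{r>0:\ \inf_{\check\theta}\ \sup_{\mathcal P(\omega,A,\rho)}\PP(|\check\theta-\theta_0|>r)\leq\tfrac14\Big\},
\]
where $\check\theta$ ranges over all estimators.

\begin{theorem}\label{main}
There is $A_0=A_0(d)$ with the following property. For every modulus $\omega$ and every $A\geq A_0$ there is $\rho_0>0$ such that, for $0<\rho\leq\rho_0$ and all large $n$,
\[
c_1\,e^{c_2\Omega(1/n)}\ \leq\ \sqrt n\,r_n\ \leq\ K_1\,e^{K_2\Omega(1/n)} .
\]
The constants $c_1,c_2>0$ are absolute, $K_2$ depends only on $A$, and $K_1$ depends only on $(A,d,\omega)$. In particular, $r_n=O(n^{-1/2})$ if and only if (\ref{dini}) holds.
\end{theorem}

For example, take $\omega(r)=\{1+(2a)^{-1}\log(1/r)\}^{-a}$ on $(0,1]$. If $a>1/2$, the rate is $n^{-1/2}$. If $a=1/2$, then $\sqrt n\,r_n$ lies between two positive powers of $\log n$. If $0<a<1/2$, then $\log(\sqrt n\,r_n)$ has exact order $(\log n)^{1-2a}$. We do not identify the best constants $c_2$ and $K_2$.

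\section{The lower bound}\label{seclower}

\subsection{Construction of the design}\label{secconstr}

We build a pair $(U,Z)$ by revealing $U$ at finer and finer scales. At each stage the conditional law of $Z$ lives on a dyadic interval, and a little mass is moved between the two halves of that interval. Where one half has been emptied, the procedure starts again in the other half.

Put $b=1024$, $\eps_k=\omega(b^{-k})/200$ and $\beta_k=\exp(-\sum_{j<k}\eps_j^2/24)$ for $k\geq0$. Since $\omega$ is a modulus,
\begin{equation}\label{epsreg}
b\,\eps_{k+1}\geq32\,\eps_k,\qquad \eps_k\min(1,rb^k)^{1/2}\leq\omega(r)\quad(r>0).
\end{equation}
A \emph{cell} of level $k$ is an interval $I=[u_I,u_I+b^{-k})\subset[-1,2)$ with $u_I\in b^{-k}\mathbb Z$. Each cell receives a \emph{label} $J(I)$, which is a dyadic subinterval of $[0,1)$, and a function $M_I:I\to[-1,1]$ with Lipschitz constant at most $\eps_k/|I|$. At level $0$ we take $J(I)=[0,1)$ and $M_I=0$.

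Given a cell $I$ of level $k$, write $y=(u-u_I)/|I|$. We define a function $g_I$, vanishing outside $I$, in one of two ways.

\emph{Ordinary step.} If $\sup|M_I|\leq1-\eps_k$, let $g_I(u)=\eps_k\sin(2\pi y)$ on $I$.

\emph{Absorbing step.} Otherwise there is a sign $\sigma$ such that $0\leq1-\sigma M_I\leq2\eps_k$ on $I$. Let
\[
\zeta(u)=\max\{0,\min(1,8y,4-8y)\}\,\{\sigma-M_I(u)\},\qquad g_I(u)=\zeta(u)-\zeta(u-|I|/2),
\]
where $\zeta$ vanishes outside the left half of $I$. Then $M_I+g_I=\sigma$ for $1/8\leq y\leq3/8$. The children of $I$ that make up the range $3/16\leq y<5/16$ are \emph{promoted}: their label is the half of $J(I)$ on which $\phi_{J(I)}=\sigma$, and their function is $0$.

In either step, a child that is not promoted keeps the label $J(I)$ and receives the restriction of $M_I+g_I$. In both cases $g_I$ is continuous on $\R$, and
\begin{equation}\label{gprop}
\int g_I=0,\qquad|g_I|\leq2\eps_k,\qquad\operatorname{Lip}(g_I)\leq17\eps_k/|I|,\qquad|M_I+g_I|\leq1 .
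\end{equation}
By (\ref{epsreg}), the children satisfy the required Lipschitz bound. Labels of level $k$ have length at least $2^{-k}$.

For $u$ in a cell $I$ of level $k$, define the probability density
\[
q_k(z\mid u)=\{\one_{J(I)}(z)+M_I(u)\phi_{J(I)}(z)\}/|J(I)| .
\]
Promotion changes the description of this density but not its value. Hence
\begin{equation}\label{qrec}
q_{k+1}(z\mid u)=q_k(z\mid u)+\sum_{I\text{ of level }k}g_I(u)\,\phi_{J(I)}(z)/|J(I)| .
\end{equation}
Let $p$ be the trapezoidal density on $[-1,2]$ that equals $1/2$ on $[0,1]$, and let $\mu_k$ have density $p(u)q_k(z\mid u)$. The law of $(U,Z)$ is any weak limit point of $(\mu_k)$. In particular $U$ has density $p$.

\begin{theorem}\label{design}
For every modulus $\omega$, the pair $(U,Z)$ has the following properties.
\begin{enumerate}
\item[(i)] $U+tZ$ is $(K,\omega)$-regular for every real $t$, with $K$ absolute. The variable $Z$ has a bounded density, and it is uniform on $[0,1]$ given $U\in[0,1]$.
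\item[(ii)] Let $z_k(u)$ be the midpoint of the label of the level $k$ cell containing $u$. Then $E[\{Z-z_k(U)\}^2]\leq\beta_k^2$. If $\Omega(0)=\infty$, then $Z$ is almost surely a function of $U$.
\item[(iii)] For every $t\neq0$, the conditional law of $Z$ given $U+tZ$ is almost surely atomless.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{secproofdesign}.

\subsection{Consequences for estimation}

Let $X$ consist of $U$, $Z$ and $d-2$ further independent uniform variables on $[0,1]$. Let $\xi$ have density $\cos^2(\pi y/2)$ on $[-1,1]$, and let $C$ be uniform on $[-4,12]$, with $X,\xi,C$ independent. Write $P_{\theta,f}$ for the law of $(X,Y,C)$ when $Y=f(\theta'X)+\xi$, and let $f^\circ(u)=u$.

Under $P_{\theta^\circ,f^\circ}$ the index is identified among all measurable links, in the sense that $E[\Var(U\mid\theta'X)]>0$ for every $\theta\in\mathbb H\setminus\{\theta^\circ\}$. If the last $d-2$ coordinates of $\theta$ vanish, this follows from Theorem \ref{design}(iii). Otherwise $(U,\theta'X)$ has a density in the plane. Nevertheless, $V=0$ when $\Omega(0)=\infty$.

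\begin{theorem}\label{lower}
Fix a modulus $\omega$, an integer $s\geq1$ and $\rho>0$. There are $\theta_n\in\mathbb H$ and smooth links $f_n$, with $\|f_n-f^\circ\|_{C^s(\R)}\to0$, such that for all large $n$:
\begin{enumerate}
\item[(a)] $|\theta_n-\theta^\circ|\geq c\,n^{-1/2}\exp\{c\,\Omega(1/n)/s\}$, with $c$ absolute;
\item[(b)] the total variation distance between $P_{\theta^\circ,f^\circ}^{\otimes n}$ and $P_{\theta_n,f_n}^{\otimes n}$ is at most $1/4$;
\item[(c)] both models belong to $\mathcal P(\omega,A_0,\rho)$, where $A_0$ depends only on $d$.
\end{enumerate}
\end{theorem}

By (b), every estimator errs by at least $|\theta_n-\theta^\circ|/2$ with probability at least $3/8$ under one of the two laws, even if it sees the uncensored responses. Taking $s=1$ gives the lower bound of Theorem \ref{main}.

\begin{proof}
\textbf{Step 1: the alternative.} Let $k=\lfloor\log n/(8s\log b)\rfloor$. Then $\beta_k\geq b^{-k/2}\geq n^{-1/16}$. Extend $z_k$ by a constant outside $[-1,2)$. Let $\bar z$ be its convolution with a fixed smooth probability kernel, rescaled to have support in $[-w,w]$, where $w=\beta_k^2b^{-k}$. We have $\bar z(U)=z_k(U)$ except on an event of probability at most $3\beta_k^2$. By Theorem \ref{design}(ii), $\|Z-\bar z(U)\|_2\leq3\beta_k$. Also $\|\bar z\|_{C^s}=O(w^{-s})=O(n^{1/4})$. Set
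\[
\tau=(8\pi\sqrt n\,\beta_k)^{-1},\qquad\theta_n=(1,\tau,0,\dots,0)',\qquad f_n(u)=u-\tau\bar z(u).
\]
Then $\|f_n-f^\circ\|_{C^s}=\tau\|\bar z\|_{C^s}=O(n^{-3/16})=o(\beta_k)$.

Since $\omega$ is nondecreasing, $\sum_{j<k}\omega(b^{-j})^2\geq\Omega(b^{-k})/\log b$, and $x\mapsto\Omega(e^{-x})$ is concave. Hence $\Omega(b^{-k})\geq\Omega(1/n)/(16s)$ for large $n$, and (a) follows.

\textbf{Step 2: the distance.} The two regression functions differ by $\tau\{Z-\bar z(U+\tau Z)\}$, which has $L^2$ norm at most $4\tau\beta_k$ for large $n$. The square root of the density of $\xi$ has a derivative of $L^2$ norm $\pi/2$. The $L^2$ distance between the square roots of the two one-observation densities is therefore at most $2\pi\tau\beta_k$. The total variation distance between the products is at most $\sqrt n$ times this number, which is $1/4$.

\textbf{Step 3: the assumptions.} In both models $|Y|\leq4$, $G(Y)\leq1/2$ and $\Gamma(Y)\leq1/\{1-F(Y)\}$, with $F$ continuous. This gives Assumption \ref{acens}. Assumption \ref{alink} is clear. Assumption \ref{adesign} follows from Theorem \ref{design}(i), because convolution preserves a modulus of continuity. By equicontinuity and weak convergence, $p_{\theta_n}\to p$ uniformly. Moreover, $\Var(\tX\mid\theta_n'X\in[0,1])$ tends to $\Var(\tX\mid U\in[0,1])$, which is $1/12$ times the identity. So Assumption \ref{arank} holds with $I_0=[0,1]$.
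\end{proof}

\section{Rate of convergence of $\hat\theta$}\label{secupper}

\subsection{Spread of the covariates given the index}

The next result shows that the conditional law of a covariate cannot contract much faster than it does in Section \ref{secconstr}. For a probability measure $\nu$ on $\R$, let
\[
D(\nu)=\min_{z_0\in\R}\int|z-z_0|\,\nu(dz)
\]
be its mean deviation from a median. We use the convention $1/\infty=0$.

\begin{proposition}\label{spread}
Let $(U,Z)$ be any bounded pair such that $U+tZ$ is $(A,\omega)$-regular for all real $|t|\leq\lambda$, where $0<\lambda\leq\infty$. For $a>0$ there are $K=K(A,a)$ and $h_*=h_*(A,a,\omega)\in(0,1/2]$ such that the following holds. Let $I$ be an interval with $|I|\leq h_*$ on which the density of $U$ is at least $a$. Divide $I$ into $2^N$ equal intervals, and let $\nu_N$ be the law of $Z$ given the one that contains $U$. Then, for every $N$,
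\[
E[D(\nu_N)\mid U\in I]\ \geq\ 2^{-9}\exp\{-K\Omega(2^{-N}|I|)\}\,\big(D(\nu_0)-K|I|/\lambda\big)_+ .
\]
\end{proposition}

The proof is in Section \ref{secproofspread}. The analysis of $\hat\theta$ uses the design only through the following condition, in which $\rho_1,c_0>0$ and $n^{-1/4}\leq\kappa_n\leq1$.

\medskip\noindent
\textbf{Condition (S).} For all large $n$, all $\theta\in\mathbb H$ with $|\theta-\theta_0|\leq\rho_1$ and all unit vectors $v\in\R^{d-1}$, there is an interval $I$, which is a union of bins and has length at most one, such that $|\dot f|\geq c_0$ within distance $A\rho_1$ of $I$ and
\begin{equation}\label{S}
\sum_{\text{bins }B\subset I}\PP(\theta'X\in B)\Var(v'\tX\mid\theta'X\in B)\geq\kappa_n .
\end{equation}

\begin{lemma}\label{lemS}
Assumptions \ref{alink}--\ref{arank} imply (S) with $c_0=1/A$ and $\kappa_n=c\,e^{-K\Omega(1/n)}$. Here $K$ depends only on $A$, while $c$, $\rho_1$ and the meaning of ``large $n$'' depend only on $(A,\omega)$.
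\end{lemma}

\begin{proof}
Let $\gamma$ be a power of $2$, small in terms of $(A,\omega)$, and let $\rho_1=\gamma/(4A)$. Write $U=\theta'X$ and $Z=v'\tX$, so that $|U-\theta_0'X|\leq\gamma/4$. Call a dyadic interval of length $\gamma$ a \emph{piece} if its $\gamma$-neighborhood lies in $I_0$. There are $q\leq A/\gamma$ pieces, and their union is an interval $I_1$.

For $u\in I_1$ we have $\PP(|U-u|\leq\gamma)\geq3\gamma/(2A)$. Therefore
\[
p_\theta(u)\geq3/(4A)-A\omega(\gamma)\geq1/(2A).
\]
The event $\{U\in I_1\}$ is contained in $\{\theta_0'X\in I_0\}$, and their difference has probability at most $5A\gamma$. By Assumption \ref{arank}, for $|z|\leq A$,
\begin{equation}\label{macro}
2A\,E[|Z-z|;U\in I_1]\geq E[(Z-z)^2;U\in I_1]\geq A^{-3}-20A^3\gamma\geq A^{-3}/2 .
\end{equation}
Consider the $q-1$ unions of two adjacent pieces. Let $m_i$ be a median of $Z$ given that $U$ lies in the $i$th union, and let $D_*$ be the largest of the corresponding mean deviations. Within a union, each piece has conditional probability at least $1/(4A^2)$. So the conditional mean of $|Z-m_i|$ on either piece is at most $4A^2D_*$. Consecutive unions share a piece, whence $|m_i-m_{i+1}|\leq8A^2D_*$. It follows that $E[|Z-m_1|;U\in I_1]\leq8qA^2D_*$, and (\ref{macro}) gives $D_*\geq c$.

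Let $I$ be a union attaining $D_*$, and apply Proposition \ref{spread} with $\lambda=\infty$ and $2^{-N}|I|=h_n\geq1/n$. The variance of $\nu_N$ is at least $D(\nu_N)^2$, so Jensen's inequality gives (\ref{S}). Finally, $\Omega(1/n)=o(\log n)$ because $\omega(r)\to0$ as $r\to0$. Thus $\kappa_n\geq n^{-1/4}$ for large $n$.
\end{proof}

\subsection{The upper bound}

\begin{theorem}\label{rate}
Suppose that Assumptions \ref{acens} and \ref{alink} and Condition (S) hold, and that $\Theta_n$ is localized at radius $\rho_1$. Then $\hat\theta-\theta_0=O_P(n^{-1/2}\kappa_n^{-2})$, uniformly over any class of models in which these hypotheses hold uniformly.
\end{theorem}

The upper bound of Theorem \ref{main} follows from this and Lemma \ref{lemS}. Take $\rho_0=\rho_1/3$, and let $\Theta_n$ consist of the grid points within $2\rho_0$ of $\theta^\circ$.

\begin{proof}
\textbf{Step 1: the noise.} Let $e_i$ be $Y_i^*\one_{|Y_i^*|\leq\sqrt n}$ minus its conditional mean given $X_i$, and write $\hat Y_i^*=m(X_i)+e_i+\Delta_i$. By Lemma \ref{km} and $E[Y^{*2}]\leq A$, we have $E|\Delta_i|\leq4An^{-1/2}$. Fix $\alpha>0$; constants below may depend on it. With probability at least $1-\alpha$,
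\begin{equation}\label{good}
\sum_i|\Delta_i|\leq K\sqrt n,\qquad\sum_iE[e_i^2\mid X_i]\leq Kn .
\end{equation}
Define $\Xi_n(\theta)$ like $S_n(\theta)$, with $e_i$ in place of $\hat Y_i^*$. Given the covariates, it is a maximum of partial sums of independent centered terms, and $|e_iR_i(\theta)|\leq4A\sqrt n$. When the second bound in (\ref{good}) holds, the maximal form of Bernstein's inequality gives
\begin{equation}\label{bern}
\PP\big(\sqrt n\,\Xi_n(\theta)>x\mid X_1,\dots,X_n\big)\leq Ke^{-cx},\qquad x>0 .
\end{equation}

\textbf{Step 2: the criterion at $\theta_n^*$.} The $R_i(\theta_n^*)$ sum to zero in each bin, and $m(X_i)$ varies by at most $Kn^{-1/2}$ within a bin. By Step 1, $S_n(\theta_n^*)\leq Kn^{-1/2}$ on (\ref{good}), outside a further event of probability at most $\alpha$.

\textbf{Step 3: the criterion elsewhere.} Let $\theta$ be a grid point with $0<\tau=|\theta-\theta_0|\leq\rho_1$. Write $t_0-t=\tau v$ and $Z_i=v'\tX_i$, and take $I$ from (S). Let $\bar Z_B$ be the average of the $Z_i$ with $\theta'X_i\in B$, and put
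\[
Q_n(\theta)=\frac1n\sum_{B\subset I}\ \sum_{i:\,\theta'X_i\in B}(Z_i-\bar Z_B)^2 .
\]
If $\theta'X_i\in B$ and $u_B$ is the left end of $B$, then $m(X_i)=f(u_B+\tau Z_i)+O(h_n)$. In the sum of $m(X_i)(Z_i-\bar Z_B)$ over $B$, we may subtract $f(u_B+\tau\bar Z_B)$ from $m(X_i)$. Near $I$ the derivative $\dot f$ has constant sign and $|\dot f|\geq c_0$. Hence, on (\ref{good}),
\begin{equation}\label{Slow}
2S_n(\theta)\geq c_0\tau Q_n(\theta)-2\Xi_n(\theta)-Kn^{-1/2}.
\end{equation}
Let $n_B$ be the number of observations in $B$. For large $n$,
\[
E[Q_n(\theta)]=\frac1n\sum_{B\subset I}E[(n_B-1)_+]\Var(v'\tX\mid\theta'X\in B)\geq\kappa_n-\frac{A^2}{nh_n}\geq\frac{3\kappa_n}4 .
\]
Changing one observation changes $Q_n(\theta)$ by at most $8A^2/n$. By the bounded differences inequality, $\PP(Q_n(\theta)<\kappa_n/2)\leq e^{-c\sqrt n}$. The number of grid points involved is polynomial in $n$, so $Q_n\geq\kappa_n/2$ at all of them with probability tending to one.

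\textbf{Step 4: conclusion.} Work on the events above, and suppose that $\hat\theta=\theta$ with $\sqrt n\,\tau\geq L\kappa_n^{-2}$ for a large integer $L$. Since $S_n(\theta)\leq S_n(\theta_n^*)$, inequality (\ref{Slow}) forces
\[
\sqrt n\,\Xi_n(\theta)\geq c\,\kappa_n\sqrt n\,\tau\geq c(\sqrt n\,\tau)^{1/2}.
\]
At most $Kj^{d-1}$ grid points satisfy $j\leq\sqrt n\,\tau<j+1$. By (\ref{bern}), the probability of this occurring is at most $K\sum_{j\geq L}j^{d-1}e^{-c\sqrt j}$, which is less than $\alpha$ for large $L$.
\end{proof}

\section{Asymptotic normality}\label{secas}

We now fix one model and assume regularity only near $\theta_0$.

\begin{assum}\label{alocal}
For a modulus $\omega$ satisfying (\ref{dini}), $\theta'X$ is $(A,\omega)$-regular for all $\theta$ in a neighborhood of $\theta_0$ in $\mathbb H$.
\end{assum}

When $\theta_0$ is interior to the parameter set, the condition on index densities in Lopez (2008) implies Assumption \ref{alocal} with $\omega(r)=\min(1,\sqrt r)$ and some $A$.

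\subsection{Invertibility of $V$}

Let $\mathcal O=\{u:p_{\theta_0}(u)>0,\ \dot f(u)\neq0\}$. Under Assumption \ref{alocal}, $V$ can be singular only for the reason seen in the design $(U,U^2)$.

\begin{proposition}\label{invert}
Under Assumptions \ref{alink} and \ref{alocal}, $V$ is singular if and only if there are $v\neq0$ and a locally Lipschitz function $g$ on $\mathcal O$ such that $v'\tX=g(\theta_0'X)$ almost surely on $\{\theta_0'X\in\mathcal O\}$. Under Assumptions \ref{alink}--\ref{arank} and (\ref{dini}), $V$ is invertible.
\end{proposition}

\begin{proof}
For a unit vector $v$, we have $v'Vv=0$ exactly when the stated identity holds for some Borel function $g$. Suppose that it does. Apply Proposition \ref{spread} to $(\theta_0'X,v'\tX)$ and a short interval $I$ inside a fixed compact subinterval of $\mathcal O$. By martingale convergence, the left-hand side tends to zero as $N\to\infty$. Since $\Omega(0)<\infty$, we get $D(\nu_0)\leq K|I|/\lambda$. The index density is bounded above and below on the compact interval, so
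\[
\min_z\frac1{|I|}\int_I|g(u)-z|\,du\leq K|I|/\lambda
\]
for all such $I$. A function with this property agrees almost everywhere with a Lipschitz function (Campanato, 1963). Under Assumption \ref{adesign} we may take $\lambda=\infty$. Then $g$ is almost everywhere constant on $I_0$, which Assumption \ref{arank} forbids.
\end{proof}

\subsection{A one-step estimator}

Let $w_n$ and $l_n$ be powers of $2$ of exact orders $(\log n)^{-2}$ and $(\log n)^{-1}$. Let $\mathcal I(u)$ be the dyadic interval of length $w_n$ containing $u$, and put
\[
\hat f(u)=\frac{\sum_i\hat Y_i^*\one_{\hat\theta'X_i\in\mathcal I(u)}}{n^{7/8}+\sum_i\one_{\hat\theta'X_i\in\mathcal I(u)}} .
\]
Let $\hat g(u)$ be $\{\hat f(u+l_n)-\hat f(u)\}/l_n$ truncated to $[-A,A]$. Writing $\hat\theta=(1,\hat t')'$, define
\[
\hat a_i=\hat g(\hat\theta'X_i)R_i(\hat\theta),\qquad
\tilde t=\hat t+\Big(\sum_i\hat a_i\hat a_i'\Big)^{-1}\sum_i\hat a_i\hat Y_i^* ,
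\]
with $\tilde t=\hat t$ if the matrix is singular. To describe the limit, put
\[
a(X)=\dot f(\theta_0'X)\{\tX-E[\tX\mid\theta_0'X]\},\qquad
\gamma_1(y)=\frac{E[a(X)Y\one_{Y>y}]}{1-H(y)} .
\]
Let $W$ be the covariance matrix of
\[
a(X)\{Y^*-m(X)\}+(1-\delta)\gamma_1(T)-\int_{-\infty}^T\frac{\gamma_1\,dG}{1-G}.
\]

\begin{theorem}\label{an}
Let Assumptions \ref{acens}, \ref{alink} and \ref{alocal} hold, and let $V$ be invertible. There is $\rho_1>0$ such that, if $\Theta_n$ is localized at radius $\rho_1$,
\[
\sqrt n(\tilde t-t_0)=V^{-1}\frac1{\sqrt n}\sum_ia(X_i)\{\hat Y_i^*-m(X_i)\}+o_P(1)\ \Longrightarrow\ \mathcal N(0,V^{-1}WV^{-1}).
\]
In particular, this conclusion holds under Assumptions \ref{acens}--\ref{arank} and (\ref{dini}).
\end{theorem}

This is the expansion of untrimmed synthetic data least squares in the parametric family $E[Y\mid\theta'X]$, when that family is known and smooth in $\theta$. We do not assume such smoothness.

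\begin{proof}
\textbf{Step 1: root-$n$ consistency of $\hat\theta$.} Let $v_0$ be a unit vector. As $v_0'Vv_0>0$, there is a dyadic interval $I$ of length at most one, with closure in $\{\dot f\neq0\}$, such that $E[\Var(v_0'\tX\mid\theta_0'X);\theta_0'X\in I]>0$. By Lemma \ref{cont}, the sum in (\ref{S}) is bounded away from zero for $(\theta,v)$ near $(\theta_0,v_0)$ and large $n$. Compactness of the sphere gives (S) with a constant $\kappa_n$, and Theorem \ref{rate} applies.

A ball of radius $O(n^{-1/2})$ contains a bounded number of grid points. By Le Cam's discretization argument, we may therefore replace $\hat\theta$ by a deterministic sequence $\theta_n=\theta_0+O(n^{-1/2})$.

\textbf{Step 2: convergence of the $\hat a_i$.} Define nonrandom $f_n$ and $g_n$ like $\hat f$ and $\hat g$, replacing $\hat Y_i^*$ by $Y_i^*$ and the two sums by their expectations. The errors in these sums are $O_P(\sqrt n)$ uniformly in $u$. Indeed, Lemma \ref{km} controls the change to $Y_i^*$, and the variances over the disjoint intervals add up to $O(n)$. Hence $\|\hat g-g_n\|_\infty=O_P(n^{-1/3})$.

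Since $p_{\theta_n}\to p_{\theta_0}$ uniformly, we have $f_n-f=O(w_n+n^{-1/8}/w_n)=o(l_n)$ on compact subsets of $\{p_{\theta_0}>0\}$. So $g_n(\theta_n'X)\to\dot f(\theta_0'X)$ almost surely. The empirical bin means in $R_i(\theta_n)$ differ from the population bin means by $O(1/(nh_n))$ in average mean square. With Lemma \ref{cont}, this gives
\begin{equation}\label{aconv}
\frac1n\sum_i|\hat a_i-a(X_i)|^2=o_P(1).
\end{equation}
The same holds with $g_n$ in place of $\hat g$, and all the terms are bounded. In particular $n^{-1}\sum_i\hat a_i\hat a_i'\to V$ in probability.

\textbf{Step 3: the regression term.} The function $\hat g$ is constant on bins, so the $\hat a_i$ sum to zero in each bin. Thus $n^{-1}\sum_i\hat a_if(\theta_n'X_i)=O(h_n)$. A first-order expansion of $f$, (\ref{aconv}) and the identity $E[a(X)\dot f(\theta_0'X)\tX']=V$ yield
\[
\frac1n\sum_i\hat a_im(X_i)=V(t_0-t_n)+o_P(n^{-1/2}).
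\]

\textbf{Step 4: the noise terms.} Consider $n^{-1/2}\sum_i\{\hat a_i-a(X_i)\}\{Y_i^*-m(X_i)\}$. The indices fall in $O(\log^2n)$ intervals $\mathcal I(u)$, and $\hat g-g_n$ is constant on each. The sum of $n^{-1/2}R_i(\theta_n)\{Y_i^*-m(X_i)\}$ over any one of them is bounded in $L^2$. So replacing $\hat g$ by $g_n$ costs $O_P(n^{-1/3}\log^2n)$. After this replacement, the sum is centered given the covariates. Its conditional variance is $o_P(1)$ by (\ref{aconv}), boundedness, and integrability of $\Var(Y^*\mid X)$.

Next, by exchangeability,
\[
E\Big|\frac1{\sqrt n}\sum_i\{\hat a_i-a(X_i)\}(\hat Y_i^*-Y_i^*)\Big|\leq E\big[|\hat a_1-a(X_1)|\cdot\sqrt n\,|\hat Y_1^*-Y_1^*|\big].
\]
The first factor is bounded and tends to zero in probability, and the second is uniformly integrable by Lemma \ref{km}. So the right-hand side tends to zero, and the expansion is proved.

Finally, we use the representation of Stute (1996). It states that if $\varphi(X,Y)^2/\{1-G(Y)\}$ and $|\varphi(X,Y)|\Gamma(Y)^{1/2}$ are integrable, then the Kaplan--Meier integral of $\varphi$ equals the sample mean of
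\[
\frac{\delta\varphi(X,T)}{1-G(T)}+(1-\delta)\gamma_\varphi(T)-\int_{-\infty}^T\frac{\gamma_\varphi\,dG}{1-G},
\qquad\gamma_\varphi(y)=\frac{E[\varphi(X,Y)\one_{Y>y}]}{1-H(y)},
\]
up to $o_P(n^{-1/2})$. Applied to the coordinates of $\varphi(x,y)=ya(x)$, it gives the limit law.
\end{proof}

\section{Appendix}\label{secappend}

\subsection{A bound for the synthetic responses}

\begin{lemma}\label{km}
Under Assumption \ref{acens}, $E|\hat Y_1^*-Y_1^*|\leq2An^{-1/2}$, and the sequence $\sqrt n\,|\hat Y_1^*-Y_1^*|$ is uniformly integrable.
\end{lemma}

\begin{proof}
Let $\mathcal R(s)=\#\{j\geq2:T_j\geq s\}$ and $d\Lambda=dG/(1-G)$. We have $\hat Y_1^*=Y_1^*L(T_1)$, where
\[
L(y)=\{1-G(y)\}\prod_{j\geq2:\ \delta_j=0,\ T_j\leq y}\Big(1+\frac1{\mathcal R(T_j)}\Big)
\]
is independent of the first observation. The process counting the censored observations with $j\geq2$ has compensator $\int\mathcal R\,d\Lambda$. Hence $L$ is a nonnegative supermartingale, and $E[L(y)]\leq1$. Reading $\mathcal R\log(1+1/\mathcal R)$ as $0$ when $\mathcal R=0$, we also have
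\[
E[\log L(y)]=\int_{-\infty}^yE\big[\mathcal R\log(1+1/\mathcal R)-1\big]d\Lambda
\geq-\int_{-\infty}^yE\Big[\frac1{\mathcal R+1}\Big]d\Lambda\geq-\frac{\Gamma(y)}n ,
\]
because $\mathcal R(s)$ is binomial. Now $(\sqrt L-1)^2\leq L-1-\log L$, so
\[
E[(\sqrt{L(y)}-1)^2]\leq\min\{2,\Gamma(y)/n\}.
\]
By Cauchy--Schwarz, $E|L(y)-1|\leq2\{\Gamma(y)/n\}^{1/2}$. Since $E[|Y^*|\Gamma(T)^{1/2}]\leq A$, the first claim follows.

The same bound shows that the event $\{|Y_1^*|+\Gamma(T_1)>x\}$ contributes little to $E[\sqrt n|\hat Y_1^*-Y_1^*|]$ when $x$ is large, uniformly in $n$. Off this event, use
\[
\sqrt n|L-1|\leq2\sqrt n|\sqrt L-1|+\sqrt n(\sqrt L-1)^2.
\]
The first term is bounded in $L^2$ and the second tends to zero in $L^1$.
\end{proof}

\subsection{Proof of Theorem \ref{design}}\label{secproofdesign}

All constants in this subsection are absolute.

\medskip\noindent
\textbf{Proof of (i).} By (\ref{gprop}) and (\ref{qrec}), the integral of $q_k(z\mid u)$ in $u$ over a cell of level $0$ equals $\one_{[0,1)}(z)$. So under each $\mu_k$ the density of $Z$ is at most $3/2$, and $Z$ is uniform given $U\in[0,1]$. Both properties pass to the limit.

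The claim on $U+tZ$ is clear for $t=0$, so fix $t\neq0$. For a cell $I$ with label $J$, put
\[
\Phi_I(x)=\frac1{|J|}\int g_I(x-tz)\phi_J(z)\,dz .
\]
By (\ref{qrec}), the density of $U+tZ$ under $\mu_l$ is
\begin{equation}\label{proj}
\int_0^1p(x-tz)\,dz+\sum_{k<l}\int_0^1\varrho_k(x-tz,z)\,dz+\sum_{I\text{ of level}<l}p(u_I)\Phi_I(x),
\end{equation}
where
\[
\varrho_k(u,z)=\sum_{I\text{ of level }k}\{p(u)-p(u_I)\}g_I(u)\phi_{J(I)}(z)/|J(I)| .
\]
We show that (\ref{proj}) changes by at most $K\omega(r)$ when $x$ changes by $r$. The Arzel\`a--Ascoli theorem then gives the same bound for the limit.

The first term changes by at most $\min(1,r)\leq\omega(r)$. The function $\varrho_k(\cdot,z)$ is bounded by $K\eps_k(2/b)^k$ and has Lipschitz constant at most $K\eps_k2^k$. By (\ref{epsreg}), the second term changes by at most $K\sum_k(2/b)^k\omega(r)$. We treat the third term in three steps.

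\medskip\noindent
\textbf{Step 1: one cell.} Let $I$ have level $k$ and label $J$, and put
\[
s_I=|t||J|/|I|,\qquad w_I=\min(s_I^{1/2},s_I^{-1}).
\]
If $s_I\leq1$, then (\ref{gprop}) and $\int\phi_J=0$ give $|\Phi_I|\leq17\eps_ks_I$ and $\operatorname{Lip}(\Phi_I)\leq17\eps_kb^k$.

If $s_I>1$, let $\mathcal G$ be the primitive of $g_I$ that vanishes outside $I$. Let $y_0<y_1<y_2$ be the ends and the midpoint of $J$. Then
\begin{equation}\label{three}
\Phi_I(x)=-\{\mathcal G(x-ty_0)-2\mathcal G(x-ty_1)+\mathcal G(x-ty_2)\}/(t|J|),
\end{equation}
so that $|\Phi_I|\leq K\eps_k/s_I$ and $\operatorname{Lip}(\Phi_I)\leq K\eps_kb^k/s_I$.

In both cases, by (\ref{epsreg}),
\[
|\Phi_I(x+r)-\Phi_I(x)|\leq K\eps_kw_I\min(1,rb^k)^{1/2}\leq Kw_I\,\omega(r).
\]
It is therefore enough to prove that, for every $x$,
\begin{equation}\label{weights}
\sum_{I:\,\Phi_I(x)\neq0}w_I\leq K .
\end{equation}

\noindent
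\textbf{Step 2: one label.} Fix $x$. Call $I$ \emph{active} if $\Phi_I(x)\neq0$, and \emph{met} if $I\cap(x-tJ(I))$ has positive length. Active cells are met, and the parent of a met cell is met. Let $\ell(J)$ be the largest length of a met cell with label $J$, or $0$ if there is none, and put $\alpha(J)=\ell(J)/(|t||J|)$. If $J'$ is a half of $J$, then every cell with label $J'$ has a strict ancestor with label $J$. Hence
\begin{equation}\label{alpha}
\alpha(J')\leq(2/b)\,\alpha(J).
\end{equation}
At each level at most three active cells have label $J$. This follows from the length of $x-tJ$ when $s_I\leq1$, and from (\ref{three}) when $s_I>1$. We sum geometric series, first over the levels and then, using (\ref{alpha}), over the dyadic subintervals of $J$. This gives
\begin{equation}\label{label}
\sum_{I\text{ active},\,J(I)=J}w_I\leq K\min\{1,\alpha(J)\},\qquad
\sum_{I\text{ active},\,J(I)\subset J}w_I\leq K\alpha(J).
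\end{equation}

\noindent
\textbf{Step 3: all labels.} We first record a property of the construction. Suppose that $I^*$ is promoted from $J$ to $J'$ with sign $\sigma$. Let $3I^*$ be the union of $I^*$ and its two neighbors, which have the same parent. Each neighbor is either promoted to $J'$, or has label $J$ and function identically $\sigma$. A cell of the latter kind has $g_I=0$, and its children are again of these two kinds. Therefore
\begin{equation}\label{margin}
\text{every cell }I\subset3I^*\text{ has }J(I)\subset J'\text{ or }g_I=0 .
\end{equation}

Start from $J_0=[0,1)$. As long as $J_i$ has a half with $\alpha\geq2$, choose one and call it $J_{i+1}$. By (\ref{alpha}) this process stops at some $J_N$. Apply the first bound in (\ref{label}) to $J_N$ and the second to its halves. The active cells with label in $J_N$ then have total weight at most $K$.

Let $i<N$, and let $I^*$ be a longest met cell with label $J_{i+1}$. Its parent is met and is longer, so $I^*$ was promoted from $J_i$. The interval $x-tJ_i$ meets $I^*$ and has length at most $|I^*|$, so it lies in $3I^*$.

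Now let $I$ be an active cell whose label lies in $J_i$ but not in $J_{i+1}$. It overlaps $3I^*$, and by (\ref{margin}) it is not contained in $3I^*$. So it is a strict ancestor of $I^*$, and its label is $J_i$. If it lies $j$ levels above $I^*$, then $s_I=2b^{-j}/\alpha(J_{i+1})$. These cells thus have total weight at most $K\alpha(J_{i+1})^{-1/2}$. By (\ref{alpha}), $\alpha(J_{i+1})\geq2(b/2)^{N-i-1}$, so the sum over $i$ is bounded. This proves (\ref{weights}), and hence (i).

\medskip\noindent
\textbf{Proof of (ii).} For $u$ in a cell $I$ of level $k$ with label $J$, put $\Psi_k(u)=|J|^2\{2-M_I(u)^2\}$. It lies between $|J|^2$ and $2|J|^2$.

In an ordinary step, integration by parts bounds the absolute value of the average of $M_I\sin(2\pi y)$ over $I$ by $\eps_k/(2\pi)$. The average of $(M_I+g_I)^2-M_I^2$ is therefore at least $\eps_k^2(1/2-1/\pi)\geq\eps_k^2/6$.

In an absorbing step, $\sigma(M_I+g_I)\geq1-4\eps_k$, and one eighth of $I$ is promoted. The average of $\Psi_{k+1}$ over $I$ is then at most
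\[
|J|^2\{\tfrac78(1+8\eps_k)+\tfrac1{16}\}\leq(1-\eps_k^2/12)|J|^2 .
\]
In both cases $\int_I\Psi_{k+1}\leq(1-\eps_k^2/12)\int_I\Psi_k$. Since $\int\Psi_0=6$, we get $\int\Psi_k\leq6\beta_k^2$.

For $l\geq k$, the measure $\mu_l$ is carried by the closure of the union of the rectangles $I\times J(I)$ of level $k$. The same is true of the limit. Hence $E[\{Z-z_k(U)\}^2]\leq\frac18\int\Psi_k\leq\beta_k^2$. If $\Omega(0)=\infty$, then $\beta_k\to0$, and $Z$ is the $L^2$ limit of $z_k(U)$.

\medskip\noindent
\textbf{Proof of (iii).} Fix $t\neq0$ and an interval $L\subset[0,1]$. Put $q_l=1$ for $u\notin[-1,2)$. Under $\mu_l$, the law of $U+tZ$ restricted to $\{Z\in L\}$ has density at most $\int_Lq_l(z\mid x-tz)\,dz$.

Expand $q_l$ by (\ref{qrec}), starting from $q_k\leq2^{k+1}$. A cell of level $j$ contributes at most $(2/b)^j/|t|$ in absolute value. Since $\int g_I=0$, it contributes nothing unless it contains $x-tz$ for some $z$ that is an end of $L$ or a multiple of $2^{-j-1}$ in $[0,1]$. For all $l\geq k$, and so also in the limit, the restricted density is therefore at most
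\[
2^{k+1}|L|+K(4/b)^k/|t| .
\]
As $k$ is arbitrary, these densities tend to zero as $|L|\to0$, uniformly in $x$ and in the position of $L$. Let $L$ run over the dyadic intervals. We find that the conditional law of $Z$ given $U+tZ=x$ has no atom, for almost every $x$ at which the density of $U+tZ$ is positive. \qed

\subsection{Conditional means on short intervals}

The following lemma passes from the projections of a law to its conditional means. It writes a product function as a superposition of ridge functions, as in the classical inversion of the Radon transform.

\begin{lemma}\label{ridge}
Let $(U,Z)$ and $\lambda$ be as in Proposition \ref{spread}, and let $\chi$ be smooth with compact support. Suppose that the density of $U$ is at least $a>0$ on an interval $I$. For all $z_0\in\R$ and $v>0$, the conditional means of $\chi\{(Z-z_0)/v\}$ given that $U$ lies in the left and in the right half of $I$ differ by at most
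\[
K\big[\omega(|I|)+\{|I|/(\lambda v)\}^{1/2}\big],\qquad K=K(A,a,\chi).
\]
\end{lemma}

\begin{proof}
Replacing $Z$ by $(Z-z_0)/v$ and $\lambda$ by $\lambda v$, we may assume that $z_0=0$ and $v=1$. Let $p_t$ be the density of $U+tZ$, and put
\[
q(u)=p_0(u)E[\chi(Z)\mid U=u],\qquad\bar\omega(h)=\omega(h)+(h/\lambda)^{1/2}.
\]
In this proof a hat denotes the Fourier transform. Choose a real even Schwartz function $\psi$ such that $\widehat\psi$ is supported in $\{1/2\leq|\xi|\leq2\}$ and $\sum_{j\in\mathbb Z}\widehat\psi(2^j\xi)^2=1$ for $\xi\neq0$. Put $\psi_h=h^{-1}\psi(\cdot/h)$. We claim that
\begin{equation}\label{LP}
\|\psi_h*q\|_\infty\leq K\bar\omega(h),\qquad h>0 .
\end{equation}
This is trivial if $h\geq\lambda$. Otherwise put $L=\lambda/h>1$. Let $\widehat\chi_1(\xi)=\widehat\chi(\xi)\vartheta(\xi/L)$, where $\vartheta$ is smooth, equals one on $[-1/4,1/4]$, and is supported in $[-1/2,1/2]$. If $\lambda=\infty$, this means $\chi_1=\chi$. We have $\|\chi-\chi_1\|_\infty\leq K/L$. As $p_0\leq A$, it suffices to prove (\ref{LP}) with $\chi_1$ in place of $\chi$.

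Define $k_t$ by $\widehat k_t(\xi)=(2\pi)^{-1}|\xi|\widehat\psi(\xi)\widehat\chi_1(t\xi)$. Then $\int k_t=0$, and $k_t=0$ for $|t|>L$. The Schwartz seminorms of $\widehat\chi_1$ are bounded uniformly in $L$, so $|k_t(y)|\leq K(1+t^2)^{-1}(1+y^2)^{-1}$. Fourier inversion gives
\[
\psi(y)\chi_1(z)=\int k_t(y+tz)\,dt .
\]
Consequently
\[
E[\psi_h(U-u)\chi_1(Z)]=\int_{|t|\leq L}\int k_t(y)\{p_{th}(u+hy)-p_{th}(u)\}\,dy\,dt .
\]
The difference in braces is at most $A(1+|y|^{1/2})\omega(h)$ in absolute value. This proves (\ref{LP}).

Both $\psi$ and $\phi_I$ have mean zero, and $\phi_I$ has total variation $4$. Hence $\|\psi_h*\phi_I\|_1\leq K\min(h,|I|^2/h)$. By Plancherel's theorem,
\[
|E[\phi_I(U)\chi(Z)]|=\Big|\sum_j\int(\psi_{2^j}*\phi_I)(\psi_{2^j}*q)\Big|
\leq K\sum_j\min(2^j,2^{-j}|I|^2)\,\bar\omega(2^j).
\]
This is at most $K|I|\bar\omega(|I|)$, because $\bar\omega$ is nondecreasing and $\bar\omega(h)/\sqrt h$ is nonincreasing. The probabilities of the two halves of $I$ are at least $a|I|/2$ and differ by at most $A|I|\omega(|I|)$. The lemma follows.
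\end{proof}

\begin{lemma}\label{cont}
Let $\Pi_k(\theta)$ be the conditional mean of $\tX$ given the dyadic interval of length $2^{-k}$ that contains $\theta'X$. Under Assumptions \ref{alink} and \ref{alocal}, $\Pi_k(\theta)\to E[\tX\mid\theta_0'X]$ in $L^2$ as $\theta\to\theta_0$ and $k\to\infty$ jointly.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. Choose a finite union $\mathcal J$ of dyadic intervals, with closure in $\{p_{\theta_0}>0\}$, such that $\PP(\theta_0'X\notin\mathcal J)<\epsilon$. By equicontinuity, $p_\theta\to p_{\theta_0}$ uniformly. So for $\theta$ near $\theta_0$, the density $p_\theta$ is bounded below on $\mathcal J$ and $\PP(\theta'X\notin\mathcal J)<2\epsilon$.

Apply Lemma \ref{ridge} to each coordinate of $\tX$, with $\chi(z)=z$ on $[-A,A]$. Martingale increments are orthogonal, so for large $l$ and all $k\geq l$,
\[
E|\Pi_k(\theta)-\Pi_l(\theta)|^2\leq8A^2\epsilon+K\sum_{j\geq l}\{\omega(2^{-j})^2+2^{-j}\}.
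\]
The series converges by (\ref{dini}). For fixed $l$, $\Pi_l(\theta)\to\Pi_l(\theta_0)$ almost surely and boundedly as $\theta\to\theta_0$. Finally, $\Pi_l(\theta_0)\to E[\tX\mid\theta_0'X]$ in $L^2$ as $l\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{spread}}\label{secproofspread}

Fix a smooth $\chi$ with $\one_{[-1,1]}\leq\chi\leq\one_{[-2,2]}$, and write $\chi_{z_0,v}(z)=\chi\{(z-z_0)/v\}$. Put $\eta=2^{-12}$. We first show that a martingale of measures keeps a fixed fraction of its mean deviation as long as these test functions accumulate little quadratic variation.

\begin{lemma}\label{block}
Let $\nu_0,\dots,\nu_N$ be a martingale of probability measures on a bounded interval, with $\nu_0$ nonrandom and $D=D(\nu_0)>0$. Suppose that
\[
|\nu_{k+1}(\chi_{z_0,v})-\nu_k(\chi_{z_0,v})|\leq\epsilon_k\quad\text{for all }z_0\in\R,\ v\geq D/16,
\]
where the $\epsilon_k$ are constants with $\sum_k\epsilon_k^2\leq\eta$. Then $E[D(\nu_N)]\geq2^{-9}D$.
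\end{lemma}

\begin{proof}
Let $M$ be a nonnegative martingale with increments bounded by the $\epsilon_k$. If $M_0\leq x$ and $\gamma\geq2\sqrt\eta$, then
\begin{equation}\label{two}
\PP(M_N\geq x+\gamma)\leq\frac{M_0}x\cdot\frac{4\eta}{\gamma^2}.
\end{equation}
Indeed, $M$ reaches $x$ with probability at most $M_0/x$. When it first does so, it is at most $x+\gamma/2$, and Chebyshev's inequality bounds the conditional probability of a further rise by $\gamma/2$.

Let $m_N$ be a median of $\nu_N$. We distinguish two cases.

\emph{Case 1: $\nu_0([z_0-D/8,z_0+D/8])\geq3/4$ for some $z_0$.} For $r\geq D/4$, let $M_k=1-\nu_k(\chi_{z_0,r/2})$. Then $M_0\leq\nu_0(|z-z_0|>r/2)\leq1/4$, and $|m_N-z_0|>r$ implies $M_N\geq1/2$. By (\ref{two}) with $x=\gamma=1/4$,
\[
\PP(|m_N-z_0|>r)\leq256\,\eta\,\nu_0(|z-z_0|>r/2).
\]
Put $L=\int|z-z_0|\,\nu_0(dz)\geq D$. Integrating in $r$ gives $E|m_N-z_0|\leq D/4+L/8$. By the triangle inequality and the martingale property,
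\[
E[D(\nu_N)]\geq L-E|m_N-z_0|\geq5D/8 .
\]

\emph{Case 2: there is no such $z_0$.} Let $v=D/16$ and $M_k^i=\nu_k(\chi_{iv,v})$ for $i\in\mathbb Z$. Then $M_0^i\leq3/4$ and $\sum_iM_0^i\leq5$. By (\ref{two}) with $x=3/4$ and $\gamma=1/8$, the probability that $M_N^i\geq7/8$ for some $i$ is at most $5\cdot\frac43\cdot256\eta<1/2$. Outside this event, every interval of length $v$ has $\nu_N$-mass less than $7/8$, so $D(\nu_N)\geq v/16=2^{-8}D$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{spread}]
Work conditionally on $U\in I$, so that $(\nu_k)$ is a martingale, and put $\ell_k=2^{-k}|I|$. By Lemma \ref{ridge},
\[
|\nu_{k+1}(\chi_{z_0,v})-\nu_k(\chi_{z_0,v})|\leq K_0\big[\omega(\ell_k)+\{\ell_k/(\lambda v)\}^{1/2}\big],\qquad K_0=K_0(A,a).
\]
Choose $h_*\leq1/2$ with $K_0^2\omega(h_*)^2\leq\eta/40$. Cut the steps $0,\dots,N-1$ into consecutive blocks, each as long as possible subject to $\sum K_0^2\omega(\ell_k)^2\leq\eta/4$. Every block except the last has at least ten steps and a sum of at least $\eta/8$. Since $\sum_{k<N}\omega(\ell_k)^2\leq\Omega(\ell_N)/\log2$, the number $j$ of blocks is at most $1+K\Omega(\ell_N)$.

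Let $K'=128K_0^2/\eta$, and consider a block that starts at step $k$. If $D(\nu_k)>K'\ell_k/\lambda$, then
\[
\sum_{l\geq k}K_0^2\ell_l/(\lambda v)\leq\eta/4\quad\text{for all }v\geq D(\nu_k)/16 .
\]
Lemma \ref{block} then applies to the block, conditionally on the past. In all cases, therefore, the conditional mean of $D$ at the end of the block is at least $2^{-9}\{D(\nu_k)-K'\ell_k/\lambda\}$.

Number the blocks from $i=0$. Block $i$ starts at a step $k\geq10i$. By iteration,
\[
2^{9j}E[D(\nu_N)]\geq D(\nu_0)-\frac{K'|I|}\lambda\sum_{i\geq0}2^{9i-10i}=D(\nu_0)-\frac{2K'|I|}\lambda .
\]
The bound on $j$ gives the result.
\end{proof}

\end{document}
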